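# Rate-Invariance without Rate-Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

Data stored for prediction can often be compressed far more than data stored for viewing. The Rate-Invariance theorem of Dubois, Bloem-Reddy, Ullrich and Maddison quantifies this: keeping the excess log loss of every invariant task within $\delta$ takes $\max\{0,\mathrm H[M(X)]-\delta\}$ bits per sample, where $M(X)$ is the equivalence class of the input. Their proof computes the worst-case excess risk and then applies Shannon's rate-distortion theorem for general sources. We give a direct proof, under the same assumptions, that needs neither step. The encoder lists classes until a bit budget runs out. The analysis uses Gibbs' inequality, the law of large numbers, and the fact that a sum of non-negative terms is at least any one of them.

## 1 Introduction

A dataset is usually compressed before anyone knows which predictions will be made from it. Often, though, it is known which differences between inputs will not matter, such as the orientation of an image or the order of a list. Dubois et al. [1] determined how many bits this knowledge saves.

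Their answer is a straight line, but its derivation is long. It factors conditional distributions through a quotient space, deduces conditional independences, and evaluates a supremum over tasks. It then invokes the rate-distortion (RD) theorem [2, 3] and solves the resulting minimization over channels. The code itself stays hidden inside the RD theorem.

Our aim is a proof in which the code is visible and each step can be checked on the spot. We use one observation twice: a predictor that lacks a piece of information can average over its possible values, and this costs at most the number of bits needed to describe it. Averaging over *classes* gives the upper bound on the rate. Averaging over *messages* gives the lower bound. This note contributes:

- A self-contained proof of the Rate-Invariance theorem, for arbitrary sources and countably many classes.
- An explicit deterministic code that attains the optimal rate, with one analysis for all $\delta\ge 0$.
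- A check that the same argument applies when rate means mutual information or expected code length.

## 2 Log-loss background

A predictor of $Y$ from $V$ assigns a probability density $q(\cdot\mid v)$ to each $v$. The Bayes risk is $\mathrm R[Y\mid V]:=\inf_q \mathbb E[-\log q(Y\mid V)]$, with logarithms in base 2. We need two standard facts.

**Gibbs' inequality.** Let $g(\cdot\mid V)$ be the true conditional density of $Y$, and let $q(\cdot\mid V)\ge0$ integrate to at most one. The ratio $q(Y\mid V)/g(Y\mid V)$ has mean at most one, so $\ln t\le t-1$ gives

$$
\mathbb E\left[\log\frac{q(Y\mid V)}{g(Y\mid V)}\right]\le 0. \tag{1}
$$

**The mixture bound.** Take countably many densities $q_v$ and positive weights $\pi(v)$ of total at most one. The sum $\bar q:=\sum_v\pi(v)q_v$ is at least each of its terms, so

$$
-\log\bar q(y)\ \le\ -\log q_v(y)+\log\frac1{\pi(v)}\qquad\text{for all } v,y. \tag{2}
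$$

## 3 Minimal bit-rate from a fixed budget

The argument has three parts: (i) price the omission of a sample; (ii) send samples until the budget is spent; (iii) show that no code does better. This section gives the statements and the code. Appendix A fixes the formal setting, and Appendices B.1 and B.2 contain the whole proof of the theorem.

### 3.1 The price of a blank

Let $\sim$ be an equivalence relation on the input space. Let $M$ be a *maximal invariant*, meaning that $M(x)=M(x')$ exactly when $x\sim x'$. As in [1], $M$ takes countably many values and $M(X)$ has finite entropy. Write

$$
p(m):=\mathbb P(M(X)=m),\qquad \ell:=-\log p(M(X)),\qquad h:=\mathbb E[\ell]=\mathrm H[M(X)].
$$

A task $Y$ is *invariant* if its law given $X=x$ depends only on $M(x)$. A representation $Z$ of $X$ is judged by its worst excess risk,

$$
\mathrm D[X,Z]:=\sup_{Y\text{ invariant}}\big(\mathrm R[Y\mid Z]-\mathrm R[Y\mid X]\big).
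$$

Our representations either reveal the class or show a blank symbol $*$.

**Proposition 1.** *If $Z\in\{M(X),*\}$ almost surely, then $\mathrm D[X,Z]\le\mathbb E[\ell\,\mathbf 1\{Z=*\}]$.*

The decision to leave a blank may depend on the data in any way. This freedom is what allows the code below.

### 3.2 Spending the budget

Let $Rate(\delta)$ be the least number of bits per sample with which block codes for an i.i.d. source can achieve distortion $\delta$ (Definition 2).

**Theorem 2 (Rate-Invariance [1, Theorem 2]).** *For every $\delta\ge0$,*

$$
Rate(\delta)=r:=\max\{0,\ \mathrm H[M(X)]-\delta\}.
$$

*If $X$ has finite discrete or differential entropy, then also $r=\max\{0,\ \mathrm H[X]-\mathrm H[X\mid M(X)]-\delta\}$.*

**What does the encoder do?** It receives $n$ samples and a budget of $nr$ bits. It lists their classes in order, paying $\ell_i=-\log p(M(X_i))$ for the $i$-th, and stops at the first class it cannot afford. The remaining samples are left blank.

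Each sample therefore costs $\ell_i$ bits of rate or at most $\ell_i$ bits of loss. These costs total $nh$ on average. The budget absorbs about $nr$, which leaves at most about $n\delta$.

For example, let classes $a,b,c$ have probabilities $\frac12,\frac14,\frac14$, and take $\delta=\frac12$ and $n=6$. The budget is 6 bits. From the block $baacba$ the encoder sends $baac$. The two blanks add at most 3 bits of loss, whatever the invariant task and its labels.

### 3.3 Other measures of rate

Dubois et al. compute $Rate(\delta)$ as a minimal mutual information, and their experiments use variable-length codes. Both readings give the same value, with the tolerance $\delta$ met exactly. The proof of Theorem 2 does not use this.

**Proposition 3.** *Let $\delta\ge0$.*

*(a) The minimum of $\mathrm I[X;Z]$ over representations with $\mathrm D[X,Z]\le\delta$ exists and equals $r$.*

*(b) For every $n$, each prefix-free code for $n$ samples with distortion at most $\delta$ has expected length at least $nr$. Some such code has expected length at most $nr+2$.*

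## 4 Related work

**Compression under log loss.** The line $\mathrm H-\delta$ is the known RD function of a discrete source under log loss [4–7]. The closest argument to ours is the time-sharing scheme that No and Weissman [7, Section II-A] describe for finite alphabets: compress a fixed fraction of the samples losslessly and predict the rest from the prior. It is the shortest earlier route to Theorem 2 that we know.

To complete that route, one needs the reduction of all tasks to $M(X)$ and the lossless source coding theorem. One must also control the unbounded loss on blocks where a fixed-length lossless code fails. Our code is an adaptive form of time sharing. It fixes the number of bits and lets the number of samples vary, so it has no failure event.

| Step | Dubois et al. [1] | Time sharing | This note |
|---|---|---|---|
| Handling all tasks | Quotient and Markov-chain lemmas, then an exact supremum | Imported from [1] | (1) and (2) |
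| Building a code | RD theorem and an erasure channel | Source coding theorem and a bound for failed blocks | A count and the law of large numbers |
| Lower bound | RD converse and data processing | Conditional-entropy bounds [5] | (1) and (2) again |

Shkel and Verdú [6] obtain the log-loss RD function of a single source in another way, from single-shot bounds and the Shannon–McMillan theorem.

**Borrowed tools.** Inequality (2) is the usual regret bound for mixture forecasters [8, Chapter 9]. Multiplying per-sample predictors in the lower bound follows [5, Lemma 1]. Cutting a string where its probability crosses a threshold is the idea behind the lossless codes of Tunstall and Khodak; see [9]. In Proposition 3, the lower bound in (a) is that of Barber and Agakov [10], and random erasure is the construction of [1, 11].

**Families of tasks.** Furutanpey and Bunte [12] study finite task families with bounded losses, using indirect RD theory. Armstrong [13] shows that reducing a source to a sufficient statistic preserves its information bottleneck curve.

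## 5 Discussion and outlook

Rate and loss trade one for one because the same number, $-\log p(m)$, is the price of sending a class and a bound on the price of omitting it. The formula and the individual inequalities were known. What we add is a direct way to combine them.

Three limitations deserve mention. First, (2) is specific to log loss, so we do not address the variants for other losses in the appendix of [1]. Second, the encoder must know $M$ and $p$. Third, the budget code concentrates its loss at the end of the block, although the code of Proposition 3(b) treats all samples alike. A natural next step is to run the budget rule with a learned entropy model in place of $p$.

# Appendix

## A Preliminaries

### A.1 Notation

The samples $X_1,X_2,\dots$ are i.i.d. copies of $X$. We abbreviate $M=M(X)$ and $M_i=M(X_i)$. We set $\ell_i=-\log p(M_i)$ and $S_t=\ell_1+\dots+\ell_t$, with $S_0=0$. Classes of probability zero are discarded.

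### A.2 Assumptions

Both assumptions are made in [1].

**Assumption 1 (Classes).** All maps are measurable, $M$ takes countably many values, and $h<\infty$.

**Assumption 2 (Tasks).** Each task has conditional densities with respect to a $\sigma$-finite measure, and has finite discrete or differential entropy.

An invariant task is thus given by one density $f_m$ for each class $m$, and its marginal density is $\bar f=\sum_m p(m)f_m$. Finite entropy means that $\log\bar f(Y)$ is integrable. Then $\log f_M(Y)$ is integrable too, because $T=\bar f(Y)/f_M(Y)$ satisfies $\mathbb E[T]\le1$ and $-\ell\le\log T\le T$.

### A.3 Definitions

**Definition 1 (Representation).** A representation $Z$ is the output of a possibly random map applied to $X$. Labels are drawn from their law given $X$, conditionally independently of $Z$.

**Definition 2 (Achievable rate).** An $(n,K)$ code encodes $(X_1,\dots,X_n)$, possibly at random, as a message $W$ from a set of size $K$. It decodes $W$ into representations $Z_i=z_i(W)$. Its distortion is $\frac1n\sum_i\mathrm D[X_i,Z_i]$.

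A rate $s\ge0$ is *achievable* at tolerance $\delta$ if, for every $\varepsilon>0$, some code has $\frac1n\log K\le s+\varepsilon$ and distortion at most $\delta+\varepsilon$. The least achievable rate is $Rate(\delta)$.

This is the notion of achievability in the RD theorem [3] on which [1] relies.

## B Proofs: minimal bit-rate

### B.1 Proposition 1: the price of a blank

*Proof.* Fix an invariant task. Predict with $f_m$ when $Z=m$, and with $\bar f=\sum_m p(m)f_m$ when $Z=*$. By (2) with weights $p$, the loss is at most

$$
-\log f_M(Y)+\ell\,\mathbf 1\{Z=*\}.
$$

Since $f_M$ is the true density of $Y$ given $X$, (1) shows that the first term has mean $\mathrm R[Y\mid X]$. Hence $\mathrm R[Y\mid Z]-\mathrm R[Y\mid X]\le\mathbb E[\ell\,\mathbf 1\{Z=*\}]$, and this bound does not depend on the task. ∎

### B.2 Theorem 2: the Rate-Invariance theorem

*Proof.* We show that no rate below $r=\max\{0,h-\delta\}$ is achievable, then that $r$ is, and finally derive the second formula.

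**Lower bound.** Take any $(n,K)$ code and any predictors $q_i$ of $M_i$ from $Z_i$. Each message $w$ defines a distribution on strings of classes,

$$
q_w(m_1,\dots,m_n)=\prod_i q_i(m_i\mid z_i(w)).
$$

Let $\bar q=\frac1K\sum_w q_w$. Applying (1) and then (2),

$$
nh\ \le\ \mathbb E[-\log\bar q(M_1,\dots,M_n)]\ \le\ \log K+\sum_i\mathbb E[-\log q_i(M_i\mid Z_i)]. \tag{3}
$$

The class $M_i$ is itself an invariant task, with $\mathrm R[M_i\mid X_i]=0$. Taking the infimum over each $q_i$ therefore gives

$$
h\le\frac1n\log K+\frac1n\sum_i\mathrm D[X_i,Z_i].
$$

So every achievable rate is at least $h-\delta$, and hence at least $r$.

**Upper bound.** Let $\tau$ be the largest $t\in\{0,\dots,n\}$ with $S_t\le nr$. Send $W=(M_1,\dots,M_\tau)$. Decode $Z_i=M_i$ for $i\le\tau$, and $Z_i=*$ otherwise.

*Rate.* Every message is a string $(m_1,\dots,m_t)$ with $\prod_i p(m_i)\ge2^{-nr}$. There are at most $2^{nr}$ such strings of each length. Thus $K\le(n+1)2^{nr}$, and $\frac1n\log K\le r+o(1)$.

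*Distortion.* By Proposition 1,

$$
\frac1n\sum_i\mathrm D[X_i,Z_i]\ \le\ \frac1n\,\mathbb E[S_n-S_\tau]\ =\ h-\mathbb E[S_\tau/n]. \tag{4}
$$

Either $\tau=n$, or the next class would have exceeded the budget. Hence

$$
\min\Big\{S_n,\ nr-\max_{i\le n}\ell_i\Big\}\ \le\ S_\tau\ \le\ nr .
$$

By the strong law of large numbers, $S_n/n\to h\ge r$ almost surely. This forces $\ell_n/n=(S_n-S_{n-1})/n\to0$, and so $\max_{i\le n}\ell_i/n\to0$. It follows that $S_\tau/n\to r$ almost surely. As $0\le S_\tau/n\le r$, bounded convergence shows that the right side of (4) tends to $h-r\le\delta$. Thus $r$ is achievable.

**Second formula.** If $X$ has density $g$, then its density given $M=m$ is $g/p(m)$ on the class $m$. Taking expected negative logarithms gives $\mathrm H[X\mid M]=\mathrm H[X]-h$. ∎

### B.3 Proposition 3: other measures of rate

*Proof.* Choose $\theta\in[0,1]$ with $\theta h=r$. Toss a coin, independent of the data, that shows heads with probability $\theta$.

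(a) Let $Z=M$ on heads and $Z=*$ on tails. Proposition 1 gives $\mathrm D[X,Z]\le(1-\theta)h\le\delta$. The ratio $P(Z\mid X)/P(Z)$ equals $1/p(M)$ on heads and $1$ on tails, so $\mathrm I[X;Z]=\theta h=r$.

Conversely, let $\mathrm D[X,Z]\le\delta$. We may assume $\mathrm I[X;Z]<\infty$. Then $(X,Z)$ has a density $\rho$ with respect to $P_X\otimes P_Z$, and $\mathrm I[X;Z]=\mathbb E[\log\rho(X,Z)]$. For any predictor $q$ of $M$ from $Z$, the function $q(M(x)\mid z)/p(M(x))$ is another probability density with respect to $P_X\otimes P_Z$. So (1), applied to the pair $(X,Z)$, gives

$$
\mathrm I[X;Z]\ \ge\ h-\mathbb E[-\log q(M\mid Z)].
$$

Optimizing over $q$ yields $\mathrm I[X;Z]\ge h-\mathrm R[M\mid Z]\ge h-\delta$. Since also $\mathrm I[X;Z]\ge0$, we get $\mathrm I[X;Z]\ge r$.

(b) We use Kraft's inequality [14, Section 5.2]: countably many integer lengths $|w|$ are those of a binary prefix-free code if and only if $\sum_w2^{-|w|}\le1$.

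For the lower bound, use the weights $2^{-|w|}$ in place of $1/K$ in (3). This replaces $\log K$ by $\mathbb E|W|$, and gives $\mathbb E|W|\ge\max\{0,\,nh-n\delta\}=nr$.

For the upper bound, Kraft's inequality provides a prefix-free code in which $(M_1,\dots,M_n)$ has length $\lceil S_n\rceil$. Send the outcome of the coin, followed on heads by this codeword. The expected length is at most $1+\theta(nh+1)\le nr+2$. Decode all classes on heads and all blanks on tails. Each pair $(X_i,Z_i)$ is then distributed as in the construction in (a), so it has distortion at most $\delta$. ∎
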